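# The Optimal Locality Exponent for Online Learning of Quantum States under Unital Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hazan, Li, Lu, Wang and Yang showed that an $n$-qubit state driven by an unknown channel on $l$ qubits can be learned online, at a price of $2^{6l}\sqrt T$ in the dynamic regret over $T$ rounds. We determine the optimal exponent for unital channels, and it is $1/2$. Every learner has regret $\Omega(2^{l/2}\sqrt T)$, and for every $\delta>0$ some learner has regret $\tilde O(2^{(1/2+\delta)l}\sqrt{nT})$. Thus a unital channel in dimension $d$, which has order $d^4$ parameters, costs the learner only about $d$ of them. This holds even when the driven qubits are entangled with the others, in which case the state can pass through order $d^{3/2}$ distinguishable values.

## 1 Introduction

In online learning of quantum states, a learner proposes a density matrix, an adversary chooses a measurement, and the learner is charged for its prediction of the outcome probability. Against a fixed $n$-qubit state, regret $O(\sqrt{nT})$ is achievable [2]. States in a real device move, and Chen et al. [1] extended the theory to moving comparators.

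Following the dynamical models of Hall and Willett [3], they allow the comparator to follow an unknown channel on $l$ qubits, up to a total deviation $\mathcal P$. Their Corollary 3 gives dynamic regret $\tilde O(\sqrt{nT\mathcal P}+2^{6l}\sqrt T)$ by running one expert for each point of a net of channels. A more economical net lowers $2^{6l}$ to $2^{2l}$. No net can do better, since channels on $l$ qubits have order $2^{4l}$ parameters. We ask how small this term can really be.

**Learning unknown dynamics.** Online learning of channels is studied in [4, 5], and of multi-time processes in [4, 7]. Sarkar [6] obtains the rate $\sqrt{dT\log d}$ when an unknown $d$-dimensional channel is applied once to a known state. Our setting is different: the channel is applied up to $T$ times, and its input is its own unknown earlier output. The comparator class is far from convex, and the bounds of [4, 7] for general multi-step processes again use nets. We know of no published bound for this problem that beats parameter counting.

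**Contributions.** We settle the exponent for *unital* channels, those with $\Phi(I)=I$. They include Hamiltonian evolution, random miscalibration, Pauli noise and unread projective measurements. (The mixing step in Appendix B.1 of [1] also uses $\Phi(I)=I$.) Table 1 summarizes the bounds.

- **Lower bound.** Regret $\Omega(2^{l/2}\sqrt T)$ is unavoidable (Theorem 1). This direction is elementary.
- **Matching upper bound.** The exponent $1/2$ is achievable (Theorem 2). This is the main result.
- **A noisy clock.** A Hamiltonian in dimension $d$ generates $O(d)$ distinguishable states. We give a unital channel that generates $\Omega(d^{3/2})$ of them (Proposition 1). So Theorem 2 cannot be obtained by simulating channels with Hamiltonians of comparable size.

| Bound | Reference | Dynamics | Regret, for $L=\mathcal P=1$ |
|---|---|---|---|
| Upper | [1, Corollary 3] | $l$-local | $\tilde O(\sqrt{nT}+2^{6l}\sqrt T)$ |
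| Upper | Theorem 2 | $l$-local, unital | $\tilde O(2^{(1/2+\delta)l}\sqrt{nT})$ |
| Lower | Theorem 1 | $l$-local, unitary | $\Omega(2^{l/2}\sqrt T)$ |

*Table 1. Dynamic regret under an unknown local channel. Here $L$ is the Lipschitz constant of the losses and $\delta>0$ is any constant.*

## 2 Preliminaries

In round $t\le T$ the learner outputs an $n$-qubit state $x_t$. It then sees an effect $0\preceq E_t\preceq I$ and a convex $L$-Lipschitz loss $\ell_t$. A sequence of states $(\varphi_t)$ is *admissible* if
$$\sum_{t<T}\|\varphi_{t+1}-\Phi(\varphi_t)\|_1\le\mathcal P$$
for some unital channel $\Phi$ acting on some $l$ of the $n$ qubits. We write $R(n,l,T,\mathcal P)$ for the minimax value of
$$\sum_t\ell_t(\operatorname{Tr}E_tx_t)-\min_{(\varphi_t)\text{ admissible}}\sum_t\ell_t(\operatorname{Tr}E_t\varphi_t).$$
An *orbit* is a sequence with $\varphi_{t+1}=\Phi(\varphi_t)$.

**Notations.** Put $d=2^l$, and let $\mathcal R$ be the space of the other $n-l$ qubits. Tensor factors of the identity are often omitted. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. When a space $\mathbb C^r$ is understood, we put $\tau=\operatorname{Tr}/r$ and $\|x\|_2=\|x\|_F/\sqrt r$. The $r\times r$ matrices with this norm form a Hilbert space $\mathbb M_r$. The von Neumann entropy is $\mathsf S$.

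A completely positive (CP) map $F$ is *substochastic* if $F(I)\preceq I$ and $F^*(I)\preceq I$. Such maps contract $\|\cdot\|_2$.

## 3 Lower Bounds

**Theorem 1.** *If $1\le l\le n$ and $T\ge2^l$, then $R(n,l,T,0)\ge\frac L6\sqrt{2^lT}$.*

The proof stores a table of $2^{l-1}$ random bits in a permutation and reads it cyclically. One might hope to match this by showing that an orbit visits only about $d$ different states. That is false.

**Proposition 1.** *There are a unital channel $\Phi$ on $\mathbb C^d$, a state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$, and one measurement that recovers $t$ from $(\Phi^t\otimes\mathrm{id})(\rho)$ with probability at least $0.96$, for every $0\le t\le d^{3/2}/100$.*

In contrast, the purified orbit of a Hamiltonian with $D$ distinct energies spans at most $D$ dimensions. Both proofs are in Appendix C.

## 4 Minimizing Dynamic Regret under Unital Dynamics

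**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ such that, for all $1\le l\le n$, $T\ge1$ and $\mathcal P\ge1$,*
$$R(n,l,T,\mathcal P)\le C_\delta\,L\,2^{(1/2+\delta)l}\sqrt{nT\mathcal P}\,(\ln3T)^{C_\delta}.$$

**Corollary 1.** *If $T\ge2^l$, and $n$ and $\ln T$ are $2^{o(l)}$, then $R(n,l,T,1)=L\,2^{l/2+o(l)}\sqrt T$.*

We compare orbits with two kinds of simpler sequences, called *models of size $D$*. In both, $\phi$ is an arbitrary state and $\Lambda$ is an arbitrary trace-nonincreasing CP map from $\mathbb C^D$ to $\mathbb C^d$.

- **Type I.** Given contractions $B_t$ on $\mathbb C^D$, put $\tilde\rho_t=\Lambda(B_t\phi B_t^*)$, with $\phi$ on $\mathbb C^D\otimes\mathcal R$.
- **Type II.** Given unit vectors $e_t\in\mathbb C^D$, put $\tilde\rho_t=\sum_{i=0}^{D-1}(1-p_t)^i\Lambda(\langle e_t|\phi|e_t\rangle)$. Here $\phi$ is on $\mathbb C^D\otimes\mathbb C^D\otimes\mathcal R$, the vector $e_t$ is contracted with the first factor, and $p_t=\operatorname{Tr}\langle e_t|\phi|e_t\rangle$.

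The sequence $(B_t)$ or $(e_t)$ is the *skeleton* of the model. Models with a known skeleton have complexity about $D$. The next theorem says that a short list of skeletons serves all orbits.

**Theorem 3.** *There is an absolute constant $C$, and for each $\delta\in(0,1)$ a constant $C_\delta$, such that the following holds. Let $N\ge\max\{d,C_\delta,(\ln3T)^{C_\delta}\}$ and $K=\lceil N^\delta\rceil$. There is a list of at most $\exp(K^Cd)$ skeletons, each of size at most $K^Cd$, with this property.*

*Let $S=Kq\le T$ with $q$ prime. Let $\rho_0,\dots,\rho_{S-1}$ be an orbit on $\mathbb C^d\otimes\mathcal R$ of a unital channel on $\mathbb C^d$, with $\mathsf S(\rho_{S-1})-\mathsf S(\rho_0)\le K^{-1/2}$. Let $0\preceq H_t\preceq2I$ satisfy $\operatorname{Tr}H_t\rho_t\le K^{-1/2}$. Then some model with a listed skeleton satisfies*
$$\frac1S\sum_{t<S}\operatorname{Tr}(I-H_t)\tilde\rho_t\ge K^{-3}.$$

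Appendix A derives Theorem 2 from Theorem 3, and Appendix B proves Theorem 3. There are three main steps.

- **Reduction to a group action.** While the entropy is nearly constant, the channel acts on the orbit like a family of unitaries indexed by a finite abelian group. These need not form a representation. We restrict them to an almost invariant space of nearly minimal dimension $r$.
- **A trichotomy.** A chain of subgroups gives approximate algebras of slowly growing dimensions $b_0,\dots,b_m$, whose commutants have dimensions $r^2/b_j$. If $b_m/b_0\le r$, then about $d$ frequencies suffice, and we get a type II model. Otherwise $b_0$ or $r^2/b_m$ is at most $\sqrt r$.
- **Counting.** An algebra of dimension $\sqrt r$ can be described with about $r$ bits. Each further step along the chain costs about the current dimension. We stop at dimension $r$, where the commutant also has dimension $r$. At that point each unitary is determined by about $r$ more bits, and we get a type I model.

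Several tools are adapted from earlier work: spectral rounding from Connes [11], Gaussian intertwiners from Haagerup [12], Gram matrices over a subalgebra from Pimsner and Popa [13], the embedding into the regular representation from Gowers and Hatami [14], and entropy increments from Kaimanovich and Vershik [15].

## 5 Conclusions

For unital dynamics, the exponent $6$ of [1] can be lowered to any constant above $1/2$, and not below $1/2$. Three questions remain.

- Is the exponent also $1/2$ for non-unital channels? Our proof does not cover them.
- Can the factor $2^{l/2}$ be separated from $\sqrt{n\mathcal P}$? The bound of [1] is additive, and it remains better when $n\mathcal P$ is very large compared with $2^l$.
- Is there an efficient learner? Ours comes from the minimax theorem, and the proof gives no explicit value of $C_\delta$.

## Appendix A. Proof of the Dynamic Regret Bound

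The first lemma encodes a model in a quantum state. Its estimator resembles port-based teleportation [16], and one of its four variance terms is essentially Lemma 5.2 of [6].

**Lemma 1.** *Fix a skeleton of size $D$. For each $t$ and each Hermitian contraction $\nabla$ on $\mathbb C^d\otimes\mathcal R$, there is a Hermitian $O_t(\nabla)$ on a space of dimension $\exp O(D(n+\ln D))$ with the following property. Every model with this skeleton has a state $\pi$ such that, for all $t$ and $\nabla$,*
$$\operatorname{Tr}\pi O_t(\nabla)=\operatorname{Tr}\nabla\tilde\rho_t,\qquad\operatorname{Tr}\pi O_t(\nabla)^2\le4.$$

*Proof.* Make $\Lambda$ trace preserving by adding an output level on which $\nabla$ vanishes.

For type II, let $\pi$ be $D$ copies of $\Lambda(\phi)$. Let $O_t$ measure $\nabla$ on the first copy that passes the test $e_te_t^*$, with value $0$ if none passes. This is a contraction with the required mean.

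For type I, let $\chi$ be the normalized Choi state of $\Lambda$, and let $\pi=\chi^{\otimes D}\otimes\phi^{\otimes D}$. Put $w=\sum_i|i\rangle\otimes B_t^*|i\rangle$ and $o=D\,ww^*\otimes\nabla$. Here $ww^*$ acts on the input half of $\chi$ and on the factor $\mathbb C^D$ of $\phi$. Then $\operatorname{Tr}(\chi\otimes\phi)o=\operatorname{Tr}\nabla\tilde\rho_t$. Let $O_t=D^{-2}\sum_{i,j}o_{ij}$, where $o_{ij}$ uses copy $i$ of $\chi$ and copy $j$ of $\phi$.

The partial expectation of $ww^*$ in $\phi$ is a positive matrix $\sigma$ of trace at most $1$. The partial expectation $\bar o$ of $o$ satisfies $\pm\bar o\preceq D\sigma\otimes I$, and hence $\bar o^2\preceq D^2\sigma\otimes I$. The input marginal of $\chi$ is $I/D$. So the terms $\operatorname{Tr}\pi\,o_{ij}o_{i'j'}$ are bounded as follows.

- If $i\ne i'$ and $j\ne j'$, the term is $(\operatorname{Tr}\nabla\tilde\rho_t)^2\le1$.
- If $i\ne i'$ and $j=j'$, it is $\operatorname{Tr}\phi\,(B_t^*\Lambda^*(\nabla)B_t)^2\le1$.
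- If $i=i'$ and $j\ne j'$, it is $\operatorname{Tr}\chi\bar o^2\le D$.
- If $i=i'$ and $j=j'$, it is at most $D^2\|w\|^2/D\le D^2$.

The last two kinds make up fractions at most $1/D$ and $1/D^2$ of all terms. ∎

*Proof of Theorem 2.* We may assume $\mathcal P\le T$. Take the least $N$ allowed by Theorem 3, after enlarging $C_\delta$ so that $\ln T$ and $2\ln d$ are at most $\sqrt K$.

By convexity it suffices to treat linear losses $L\operatorname{Tr}\nabla_tx$, with $\nabla_t$ a Hermitian contraction. Minimax duality and sequential symmetrization [8, 9] give
$$R\le2L\sup\ \mathbb E\sup_{(\varphi_t)\text{ admissible}}\Big|\sum_t\epsilon_t\operatorname{Tr}\nabla_t\varphi_t\Big|.\tag{1}$$
Here the $\epsilon_t$ are independent uniform signs. The outer supremum is over all choices of $\nabla_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

*Models.* Put $T_0=\lceil T/\mathcal P\rceil$. Let $\gamma$ be the supremum of $|\sum_{t\in J}\epsilon_t\operatorname{Tr}\nabla_t\tilde\rho_{t-s}|$ over intervals $J$ of length at most $T_0$, shifts $s$, positions of the $l$ qubits, and models with listed skeletons.

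Lieb's concavity theorem gives $\mathbb E_\epsilon\operatorname{Tr}e^{A+\epsilon O-O^2/2}\le\operatorname{Tr}e^A$ for Hermitian $A,O$ (see [10]). Apply this successively to $O=\pm\lambda O_t(\nabla_t)$, and sum over the discrete choices in the definition of $\gamma$. Since $\operatorname{Tr}\pi A\le\ln\operatorname{Tr}e^A$, Lemma 1 gives $\lambda\,\mathbb E\gamma-2\lambda^2T_0\le K^{O(1)}dn$. Optimizing $\lambda$,
$$\mathbb E\gamma\le K^{O(1)}\sqrt{dnT_0}.\tag{2}$$

*Orbits.* Consider an orbit on an interval of length at most $T_0$, and relabel its first round as $1$. Let $J$ be the part of this interval in $[t_0,2t_0)$. We claim that
$$\Big|\sum_{t\in J}\epsilon_t\operatorname{Tr}\nabla_t\varphi_t\Big|\le16K^5(\gamma+1).\tag{3}$$
For $1\le s\le t_0$ put $Y_s=\sum_{t\in J}\epsilon_t(\Phi^*)^{t-s}(\nabla_t)$. Since $Y_s=\Phi^*(Y_{s+1})$, the norms $\|Y_s\|\le T$ are nondecreasing. The left side of (3) is at most $\min\{\|Y_1\|,t_0\}$, so assume $\|Y_1\|\ge1$ and $t_0\ge16K^3$.

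Cut $[1,t_0]$ into $K$ nearly equal intervals. One of them, $[s_0,s_1]$, has $\|Y_{s_1}\|\le T^{1/K}\|Y_{s_0}\|$. Choose a sign and a pure state $\rho_{s_0}$ with $\pm\operatorname{Tr}Y_{s_0}\rho_{s_0}=\|Y_{s_0}\|$, and let $(\rho_s)$ be its orbit. Then $H_s=I\mp Y_s/\|Y_{s_1}\|$ satisfies
$$0\preceq H_s\preceq2I,\qquad\operatorname{Tr}H_s\rho_s\le1-T^{-1/K}\le K^{-1/2}.$$

The entropy of $\rho_s$ is nondecreasing. It is at most $2\ln d$, because $\rho_{s_0}$ has Schmidt rank at most $d$. Cut $[s_0,s_1]$ into $K$ nearly equal parts, and take one on which the entropy grows by at most $K^{-1/2}$. By Bertrand's postulate, shorten it to length $S=Kq\ge t_0/(8K^2)$ with $q$ prime.

Theorem 3 gives a model on this window with
$$K^{-3}\|Y_{s_1}\|\le\frac1S\Big|\sum_s\operatorname{Tr}Y_s\tilde\rho_s\Big|=\frac1S\Big|\sum_{0\le u<2t_0}\ \sum_{s:\,s+u\in J}\epsilon_{s+u}\operatorname{Tr}\nabla_{s+u}\Phi^u(\tilde\rho_s)\Big|\le\frac{2t_0}S\gamma.$$
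The last step holds because, for fixed $u$, the sequence $\Phi^u(\tilde\rho_s)$ is a model with the same skeleton. This proves (3). Summing over dyadic $t_0$ bounds the whole orbit by $O(K^5(\gamma+1)\ln3T)$.

*Admissible sequences.* Cut time into at most $2\mathcal P$ blocks of length at most $T_0$. In a block starting at $s_0$,
$$\varphi_t=\Phi^{t-s_0}(\varphi_{s_0})+\sum_{s_0<s\le t}\Phi^{t-s}\big(\varphi_s-\Phi(\varphi_{s-1})\big).$$
So $(\varphi_t)$ is a signed combination of short orbits, of total weight at most $3\mathcal P$. By (1)–(3), $R\le LK^{O(1)}\sqrt{dnT\mathcal P}$. The exponent $O(1)$ is absolute, so rescaling $\delta$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Conventions

The list of skeletons is specified in B.6. Suppose that it fails for some $\delta$ and every $C_\delta$. Then there is a sequence of counterexamples with $N\to\infty$ and $\ln T=N^{o(1)}$. All limits are taken along a fixed nonprincipal ultrafilter on this sequence.

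A quantity is *negligible* if it is eventually at most $N^{-c}$ for some fixed $c>0$. It is *tame* if it is at most $N^{o(1)}$, and a matrix is tame if its operator norm is. Thus $1/K$ is negligible, and a quantity that is not negligible has a tame reciprocal. Negligibility survives taking roots, multiplying by tame factors, and multiplying by $N^c$ for sufficiently small $c$.

We write $x\approx y$ if the root mean square of $\|x-y\|_2$ is negligible. Other norms are named when used. "Near a subspace" has the same meaning. The mean is over all random objects present. Objects introduced separately are independent, and unquantified group elements are uniform. By Markov's inequality, any random object can be fixed at a typical value.

We use three standard facts.

**(F1)** For positive $a,b$, we have $\|\sqrt a-\sqrt b\|_F^2\le\|a-b\|_1$ (Powers–Størmer). For all $x,y$, we have $\||x|-|y|\|_F\le\sqrt2\|x-y\|_F$ (Araki–Yamagami) and $\|xx^*-yy^*\|_1\le\|x-y\|_F(\|x\|_F+\|y\|_F)$. For Hermitian $a$, we have $\|[f(a),x]\|_F\le\operatorname{Lip}(f)\|[a,x]\|_F$.

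**(F2)** In dimension $N^{O(1)}$, the average of $K$ independent copies of a tame random matrix is negligibly far from its mean in operator norm. A centered Gaussian matrix $g$ with $\mathbb Egg^*,\mathbb Eg^*g\preceq I$ has $\|g\|\le\ln N$ except with probability $N^{-\omega(1)}$. Both follow from [10]. From B.4 on, we set such a $g$ to zero on the exceptional event, so that it is tame.

**(F3)** Suppose a random matrix is negligibly far, in nuclear norm, from one that is supported on a fixed $s$-dimensional subspace and has squared Frobenius norm at most $v$. Then the average of $M\ge Ksv$ independent copies is negligibly far from the mean in nuclear norm. Indeed, $\|\cdot\|_1\le\sqrt s\|\cdot\|_F$ on that subspace.

**Lemma 2.** *Let $U$ be a random unitary and $\sigma_0$ a state, in dimension $N^{O(1)}$, and let $c>0$. There is a product $w$ of a random number, at most $N^c$, of independent copies of $U$ such that $\sigma=\mathbb Ew\sigma_0w^*$ satisfies $[U,\sqrt\sigma]\approx0$ in Frobenius norm.*

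*Proof.* Let $\sigma_{i+1}=\frac12(\sigma_i+\mathbb EU\sigma_iU^*)$. In terms of relative entropy,
$$\mathsf S(\sigma_{i+1})-\mathsf S(\sigma_i)=\tfrac12\mathsf D(\sigma_i\|\sigma_{i+1})+\tfrac12\mathbb E\,\mathsf D(U\sigma_iU^*\|\sigma_{i+1}).$$
This is $O(N^{-c}\ln N)$ for some $i\le N^c$. Take $\sigma=\sigma_i$, and apply Pinsker's inequality and (F1). ∎

### B.2 From a channel to an approximate group action

**Lemma 3.** *Let $A_i$ be Kraus operators of a unital channel on $\mathbb C^d$. Let $\xi,\xi'$ be Hermitian matrices of Frobenius norm $1$, on $\mathbb C^d$ tensored with any space, with $\sum_i\|A_i\xi-\xi'A_i\|_F^2\le\eta$. For each $M\ge2$ there is a unitary $G$ on $\mathbb C^d\otimes\mathbb C^M$ with*
$$M^{-1}\|G(\xi\otimes I_M)-(\xi'\otimes I_M)G\|_F^2=O(M^{16}\eta+M^{-1/2}).$$

*Proof.* Let $g$ be a standard complex Gaussian combination of the $A_i$. Put $h=\begin{pmatrix}0&g^*\\g&0\end{pmatrix}$, $\Sigma=I\oplus(-I)$ and $\theta=M^{-3}$. Then $\mathbb Eh^2=I$, $\mathbb Eh^4=2I$ and $h\Sigma=-\Sigma h$. Hence
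$$\mathbb E\,e^{i\theta h}\Sigma e^{-i\theta h}=(1-2\theta^2)\Sigma+O(\theta^4)$$
in operator norm. So conjugation by a product of $\theta^{-3}$ independent factors $e^{i\theta h}$ sends $\Sigma$ to $O(\theta)$ in expectation. In other words, it averages the two coefficients of $c_1I\oplus c_2I$.

Take two groups of $M$ copies of $\mathbb C^d$. For all pairs $(i,j)$ in lexicographic order, apply an independent such product to copy $i$ of the first group and copy $j$ of the second. Let $B$ be the block of the resulting unitary that maps the first group to the second.

Up to total error $O(M^2\theta)$, the averaging describes a walker that leaves each pair through either copy with probability $1/2$. A walker starting in copy $i$ of the first group ends in that group only if $2M-i$ fair coins show at least $M$ heads. This has probability at most $e^{-i^2/4M}$, and these bounds sum to $O(\sqrt M)$. The walk is doubly stochastic, so the same total holds for the second group.

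Thus $M^{-1}\mathbb E\operatorname{Tr}\xi^2(I-B^*B)$ and $M^{-1}\mathbb E\operatorname{Tr}\xi'^2(I-BB^*)$ are $O(M^{-1/2})$. If $G$ is the unitary polar factor of $B$, they bound $M^{-1}\mathbb E\|(G-B)\xi\|_F^2$ and $M^{-1}\mathbb E\|\xi'(G-B)\|_F^2$.

Finally, each of the $M^2\theta^{-3}$ factors commutes with $\xi\oplus\xi'$ up to root mean square error $\theta\sqrt{2\eta}$. So $\mathbb E\|B\xi-\xi'B\|_F^2\le2M^{16}\eta$. ∎

Put $\xi_t=\sqrt{\rho_t}$, and let $A_i$ be Kraus operators of $\Phi^u$. Let $p_a$ and $p'_b$ be the eigenvalues of $\rho_t$ and $\rho_{t+u}$. The transition matrix $\mu_{ab}$ of $\Phi^u$ between their eigenbases is doubly stochastic. Therefore
$$\sum_i\|A_i\xi_t-\xi_{t+u}A_i\|_F^2=2\sum_{a,b}\mu_{ab}\big(p_a-\sqrt{p_ap'_b}\big)\le\sum_{a,b}\mu_{ab}\,p_a\ln\frac{p_a}{p'_b}=\mathsf S(\rho_{t+u})-\mathsf S(\rho_t).$$

Now read $t$ modulo $S$. For $0\le u<q$, at most a fraction $1/K$ of the times wrap around. Apply Lemma 3 to $S^{-1/2}\bigoplus_t\xi_t$ and $S^{-1/2}\bigoplus_t\xi_{t+u}$, with $M_0=\lceil K^{1/40}\rceil$ in place of $M$. Replace $\xi_t$ by $\xi_t\otimes I/\sqrt{M_0}$, and $H_t$ by $H_t\otimes I$. We obtain unitaries $G_u$, acting trivially on $\mathcal R$, with
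$$G_u\xi_tG_u^*\approx\xi_{t+u},\qquad H_t\xi_t\approx0\tag{4}$$
in Frobenius norm, on average over $t$ and uniformly in $0\le u<q$.

Suppose (4) holds for all $u$ in a set of coset representatives of a subgroup $\Delta$ of order $K$. Then we can *induce*: replace $\xi_t$ by $K^{-1/2}\bigoplus_{a\in\Delta}\xi_{t+a}$ and $H_t$ by $\bigoplus_{a\in\Delta}H_{t+a}$, and let $\Delta$ permute the summands. After this, (4) holds for every $u$. We do this with $\Delta=q\mathbb Z_S$. The $G_u$ now act in dimension at most $N^3$.

Next we create a short chain of subgroups that separates the frequencies. For a character $\omega$, put $\hat\xi_\omega=\mathbb E_t\bar\omega(t)\xi_t$ and $\mathcal T_\omega(x)=\mathbb E_u\bar\omega(u)G_uxG_u^*$. By (4), $\sum_\omega\|\mathcal T_\omega\hat\xi_\omega-\hat\xi_\omega\|_F^2$ is negligible. By Parseval's identity, $\sum_\omega\|\mathcal T_\omega\|_F^2\le N^6$, where the $\mathcal T_\omega$ are taken without the factor $\mathcal R$. So at most $4N^6$ characters have $\|\mathcal T_\omega\|\ge1/2$, and they carry all but negligible Fourier weight.

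Write these characters as $e^{2\pi iat/S}$. Choose $g\in\{1,\dots,q-1\}$ so that $ag/q$ and $a'g/q$ are more than $N^{-13}$ apart modulo $1$ whenever $a\not\equiv a'\pmod q$. A random $g$ fails for each pair with probability at most $4N^{-13}$, so such a $g$ exists. Put
$$m=\lceil15/\delta\rceil,\qquad\Gamma=\mathbb Z_S\times\mathbb Z_{K^m},$$
and let $\Gamma_j$ be the subgroup of order $K^j$ in the second factor.

For $0\le k<K^m$, define $\xi_{(t,k)}=\xi_{t+kKg}$, and define $H$ and $G$ likewise. Then (4) holds on $\Gamma$ for shifts $(u,k)$ with $k<K^{m-1}$. Induce once more. Now (4) holds for all $u\in\Gamma$, in a dimension $d'\le K^3d$.

The function $k\mapsto e^{2\pi ikag/q}$ on $\mathbb Z_{K^m}$ has all but $O(1/N)$ of its Fourier weight within distance $N$ of $K^mag/q$. These windows are disjoint for different residues $a$ modulo $q$. Hence all but negligible Fourier weight of $\xi$ lies in a set $\Omega_0$ of characters such that
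$$\text{restriction to }\Gamma_m\text{ is at most }K\text{-to-one on }\Omega_0.\tag{5}$$

### B.3 Probes

A *probe* of dimension $r\le d'$ consists of unitaries $G_u$ on $\mathbb C^{d'}$, unitaries $W_u$ on $\mathbb C^r$, and operators $X_t:\mathbb C^r\to\mathbb C^{d'}\otimes\mathcal R\otimes\overline{\mathcal R}$, all indexed by $\Gamma$. We require that $X$ has Fourier support in $\Omega_0$, and that
$$\mathbb E_tX_t^*X_t=I,\qquad G_uX_t\approx X_{t+u}W_u,\qquad H_tX_t\approx0.\tag{6}$$
These conditions imply $\|X_t\|_2\approx1$.

**Lemma 4.** *Suppose instead that $\mathbb E_tX_t^*X_t=z\ne0$, and that the two errors in (6), divided by $\sqrt{\tau(z)}$, are negligible. Then for some $\lambda>0$ there is a probe on the range of $p=\mathbf 1[z>\lambda]$, with unitaries $W'_u\approx W_up$. If $z\preceq I$, we can also require $\lambda\ge\tau(z)/3$ and $\tau(p)\ge\tau(z)/3$.*

*Proof.* Stack the $X_t/\sqrt{|\Gamma|}$ into one operator $\mathbf X$. Let $\mathbf G_u$ apply $G_u$ and shift the index by $u$. Put $p_\lambda=\mathbf 1[z>\lambda]$ and $v_\lambda=\mathbf Xz^{-1/2}p_\lambda$. The function $f_\lambda(s)=\operatorname{sgn}(s)\mathbf 1[s^2>\lambda]$ satisfies
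$$\int_0^\infty|f_\lambda(s)-f_\lambda(s')|^2d\lambda\le|s-s'|(|s|+|s'|).$$
Apply this in the eigenbases of the Hermitian dilations of $\mathbf X$ and $\mathbf G_u\mathbf XW_u^*$, and use Cauchy–Schwarz. It follows that $\int\mathbb E_u\|\mathbf G_uv_\lambda-v_\lambda W_u\|_2^2\,d\lambda$ is negligible relative to $\tau(z)$. Also $\int v_\lambda v_\lambda^*\,d\lambda=\mathbf X\mathbf X^*$, which controls the error involving $H$.

Draw $\lambda$ with probability density $\tau(p_\lambda)/\tau(z)$. With probability $1-o(1)$, both errors of $v_\lambda$ are negligible relative to $\sqrt{\tau(p_\lambda)}$. Then $W_u$ nearly commutes with $p=v_\lambda^*v_\lambda$, and we let $W'_u$ be the unitary polar factor of $pW_up$. If $z\preceq I$, each of the two extra requirements fails with probability at most $1/3$. ∎

Probes exist. To see this, truncate $\sqrt{d'}\,\xi_t$ to $\Omega_0$, view it as an operator on $\mathbb C^{d'}$ with values in $\mathbb C^{d'}\otimes\mathcal R\otimes\overline{\mathcal R}$, and apply Lemma 4 with $W=G$.

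Call a probe *tight* if $\lim\log_Nr$ is within $\delta/2$ of its infimum over all probes. In that case no probe has dimension at most $r/K$.

Given a probe, split each Fourier coefficient $\hat X_\omega$ into $d'\times r$ blocks. Choose one of all these blocks with probability equal to its squared $\|\cdot\|_2$-norm. Let $y$ be the normalized block and $\omega$ its character. Then
$$\|y\|_2=1,\qquad\mathbb Ey^*y=I,\qquad G_uy\approx\omega(u)yW_u.\tag{7}$$
Put $\bar\sigma=\mathbb Eyy^*/r$. For every operator $Q$ with domain $\mathbb C^{d'}$,
$$\mathbb E\|Qy\|_2^2=\mathbb E_t\|QX_t\|_2^2=\|Q\sqrt{\bar\sigma}\|_F^2.\tag{8}$$

**Lemma 5.** *For a tight probe, $y\approx y'$, where $y'$ is $y$ with its singular values capped at $\sqrt K$. Moreover, let $M=\lceil K^2d'/r\rceil$. There are random characters $\omega_1,\dots,\omega_M$ and a random $A:\mathbb C^{Mr}\to\mathbb C^{d'}$ with $AA^*=I$ such that $\tilde W_u=\bigoplus_i\omega_i(u)W_u$ satisfies*
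$$\tilde W_uA^*y\approx A^*G_uy.$$
*Also $(I_M\otimes\Delta_u)A^*y\approx0$ for any tame $\Delta_u\approx0$ given in advance. Both relations hold with $X_t$ in place of $y$.*

*Proof.* Let $a=(|y|-\sqrt K)_+$. It has rank at most $r/K$, and $\mathbb Ea^2\preceq I$. By (7) and (F1), $[W_u,a]\approx0$. So the errors of $X_ta$ in (6) are negligible on average over $y$. If $a\not\approx0$, Lemma 4 applies to $X_ta$ for some $y$, and contradicts tightness. Hence $y\approx y'$.

Take $M$ independent copies $(y_i,\omega_i)$, and put $Y=(Mr)^{-1/2}[y_1,\dots,y_M]$. By (F3) and (F1), $|Y^*|\approx\sqrt{\bar\sigma}$ in Frobenius norm. Write $Y=|Y^*|A$ with $AA^*=I$. From $G_uY\approx Y\tilde W_u$ and (F1), we get
$$\tilde W_uA^*|Y^*|=\tilde W_uY^*\approx Y^*G_u=A^*|Y^*|G_u\approx A^*G_u|Y^*|$$
in Frobenius norm. Also $\mathbb E\|(I\otimes\Delta_u)Y^*\|_F^2=\mathbb E\|\Delta_u\|_2^2$. Now use (8). ∎

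### B.4 Approximate commutants

For a random $P\in\mathbb M_r$, let $\operatorname{Cov}(P)=\mathbb E|P\rangle\langle P|$, an operator on $\mathbb M_r$. Call $P$ *$a$-spread* if it is tame and
$$\mathbb EPP^*\preceq I,\qquad\mathbb EP^*P\preceq I,\qquad\mathbb E\|P\|_2^2\approx1,\qquad\operatorname{Cov}(P)\preceq I/a.$$
If $\operatorname{Cov}(P)\preceq\operatorname{Cov}(w)$, then $P$ inherits every homogeneous linear relation that $w$ satisfies approximately.

**Lemma 6.** *Let $Z$ be $(r^2/b)$-spread, and put $\Psi_Z(x)=\mathbb EZxZ^*$. There are a subspace $\mathcal F_Z$ of dimension at most $4b$, with projection $\Pi$, and a substochastic map $\mathcal E_Z$ with $\|\mathcal E_Z-\Pi\mathcal E_Z\|\le N^{-100}$, such that the following holds.*

*If $\mathbb Ex^*x$ is tame, then $Zx\approx xZ$ if and only if $\Psi_Z(x)\approx x$. If $\mathbb E\|x\|_2^2$ is tame and $\Psi_Z(x)\approx x$, then $\mathcal E_Z(x)\approx x$, and $x$ is near $\mathcal F_Z$. The first statement also holds blockwise for columns of $r\times r$ blocks, and the second for arbitrary arrays of such blocks.*

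*Proof.* The map $\Psi=\Psi_Z$ is substochastic, and $\|\Psi\|_F^2=r^2\operatorname{Tr}\operatorname{Cov}(Z)^2\le b$. Let $\mathcal F_Z$ be spanned by the eigenvectors of $\Psi^*\Psi$ with eigenvalue at least $1/4$. Put $\mathcal E_Z=(\Psi^*\Psi)^{\lceil100\ln N\rceil}$.

If $Zx\approx xZ$, then $\Psi(x)\approx x\,\mathbb EZZ^*\approx x$. Conversely, both $\mathbb E_Z\|Zx-xZ\|_2^2$ and $\|\Psi^*x-x\|_2^2$ are at most $2\operatorname{Re}\langle x,x-\Psi x\rangle$. The remaining claims follow. ∎

In particular, if a tame $x$ approximately commutes with $Z$, then so does $x^*$.

A *random word* is a mixture of products $W_{u_1}^{\pm1}\cdots W_{u_k}^{\pm1}$ in which each $u_i$ is uniform in $\Gamma$. The $u_i$ may be dependent. The *degree* of the word is $\sum\pm u_i$.

**Lemma 7.** *There are a tight probe and integers $1\le b_j\le r^2$, for $0\le j\le m$, with the following properties.*

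*(a) There is a random family $(V^j_a)_{a\in\Gamma}$, constant on cosets of $\Gamma_j$ and with shift-invariant law, such that $W_uV^j_aW_u^*\approx V^j_{a+u}$. The matrix $V^j=V^j_0$ is $r^2/(Kb_j)$-spread.*

*(b) For every $c>0$ there is a $(b_j/K^2)$-spread $P^j$ with $\operatorname{Cov}(P^j)\preceq\operatorname{Cov}(w)$, where $w$ is a random word of length at most $3N^c$ and degree in $\Gamma_j$.*

*(c) $b_{j+1}\le8K^4b_j$.*

By (a), shift invariance and telescoping, random words of length at most $3N^c+2$ satisfy
$$wV^jw^*\approx V^j_{\deg w}\tag{9}$$
when $c$ is small. We always take $c$ that small in (b).

*Proof.* Let $\kappa_j=W_{u+v+e}^*W_uW_v$, with $u,v\in\Gamma$ and $e\in\Gamma_j$ uniform. Call level $j$ *$b$-small* if, for some $c>0$ and some subspace of dimension at most $b$, products of $k$ independent copies of $\kappa_j$ are near that subspace, uniformly in $0\le k\le N^c$. Every level is $r^2$-small. Choose a tight probe and numbers $b_j$, with level $j$ being $b_j$-small, that minimize $\sum_j\lim\log_Nb_j$ to within $\delta/2$.

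We identify $\mathbb M_r$ with $\mathbb C^r\otimes\mathbb C^r$. The covariance of a random unitary is then a state with both marginals equal to $I/r$.

*(a)* Apply Lemma 2 to left multiplication by $\kappa_j$, starting from $|I\rangle\langle I|$. The resulting state $\sigma$ has all but negligible weight on a subspace of dimension at most $b_j$. Hence $\zeta=(\sqrt\sigma-(Kb_j)^{-1/2})_+$ is negligibly far from $\sqrt\sigma$ in Frobenius norm.

Write $\zeta=\sum\zeta_{ik}\otimes|i\rangle\langle k|$, and put $V=\sqrt r\sum g_{ik}\zeta_{ik}$ with standard complex Gaussians $g_{ik}$. Then
$$\mathbb EVV^*=\mathbb EV^*V=r\operatorname{Tr}_2\zeta^2\preceq I,\qquad\mathbb E\|V\|_2^2\approx1,\qquad[\kappa_j,V]\approx0.$$
Since $0\preceq\zeta\preceq\sqrt{Kb_j}\,\sigma$, Cauchy–Schwarz gives
$$|\operatorname{Tr}\zeta(x\otimes x')|^2\le Kb_j\,r^{-2}\|x\|_F^2\|x'\|_F^2.$$
This says that $\operatorname{Cov}(V)\preceq(Kb_j/r^2)I$.

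Put $\alpha_s=W_sVW_s^*$, so that $W_u\alpha_vW_u^*\approx\alpha_{u+v+e}$. Using two independent values of $e$, we get $\alpha_s\approx\alpha_{s'}$ for independent $s,s'$ in a uniformly random coset of $\Gamma_j$. Choose an independent uniform representative $s(\cdot)$ in each coset, and a uniform $v\in\Gamma$. Then $V^j_a=\alpha_{s(a+v)}$ has the required properties.

*(b)* Apply Lemma 2, starting from $|I\rangle\langle I|$, to the unitary that is left multiplication by $\kappa_j$ or conjugation by $W_u$, each with probability $1/2$. We get $\sigma=\operatorname{Cov}(w)$ for a word $w$ as required. Put $a=b_j/K^2$. If $\operatorname{Tr}(\sigma-1/a)_+$ is negligible, let $P^j$ be Gaussian with covariance $\min(\sigma,1/a)$.

Suppose it is not negligible. Then $\zeta=(\sqrt\sigma-\frac12a^{-1/2})_+$ has rank at most $4a$ and non-negligible norm. By (F1), it approximately commutes with both kinds of step. Let $x$ be Gaussian with covariance $\zeta^2$, and put $z=r\operatorname{Tr}_2\zeta^2\approx\mathbb Exx^*$. Then $z\preceq I$, the trace $\tau(z)$ is not negligible, and $[W_u,\sqrt z]\approx0$.

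Lemma 4, applied to $X_t\sqrt z$, gives a probe on $p=\mathbf 1[z>\lambda]$ with $1/\lambda$ and $1/\tau(p)$ tame. This probe is tight. Its sufficiently short words are approximately the compressions of the old ones, so each level $i$ is still $b_i$-small.

If $w'$ is a sufficiently short product of copies of $\kappa_j$, then $w'x$ is near the range $\mathcal G$ of $\zeta$. Fix $K$ typical samples $x_i$ of $x$. By (F2),
$$pw'p\approx\frac1K\sum_ip\,(w'x_i)\,x_i^*z^{-1}p.$$
The right side is near $\sum_ip\,\mathcal G\,x_i^*z^{-1}p$, a space of dimension at most $4Ka=4b_j/K$. This contradicts the choice of the $b_j$.

*(c)* Let $w$ be the word underlying $P^{j+1}$. Its degree lies in one of $K$ cosets of $\Gamma_j$. For each coset, fix a value $w'$ of the word whose error in (9) is at most the conditional average. Then $w'^*w$ approximately commutes with $V^j$.

By Lemma 6, $w$ is near $\sum_{w'}w'\mathcal F_{V^j}$, and hence so is $P^{j+1}$. This space has dimension at most $4K^2b_j$. Since $P^{j+1}$ is $(b_{j+1}/K^2)$-spread, the dimension is at least $b_{j+1}/(2K^2)$. ∎

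### B.5 Counting ladders

A *ladder* of height $h\le m+1$ consists of random matrices $P_1,\dots,P_h,Z_1,\dots,Z_h$ and unitaries $U_1=I,U_2,\dots,U_k$, all in $\mathbb M_r$, with $k$ tame. Put $P_0=I$ and $a_0=\beta_0=1$. We require that:

- $P_i$ is $a_i$-spread and $Z_i$ is $(r^2/\beta_i)$-spread, with $a_i,\beta_i\in[N^{-10},N^{10}]$;
- $Z_i$ approximately commutes with $P_{i-1}$ and with $P_i$;
- $Z_h$ approximately commutes with $U_\nu P_hU_\nu^*$, uniformly in $\nu$.

The *cost* of the ladder is
$$\frac{r^2}{a_h}+\sum_{i=1}^h\beta_{i-1}\Big(1+\frac{\beta_i}{a_{i-1}}\Big)^2.$$

**Lemma 8.** *Fix $r,h,k,a_i,\beta_i$, a negligible bound on the errors, and a tame bound on the norms. There is a list of at most $\exp(K^{O(1)}\cdot\mathrm{cost})$ tuples $(B_1,\dots,B_k)$ of contractions on $\mathbb C^r\otimes\mathbb C^K$ with the following property. For every ladder with these data, there are a listed tuple and an isometry $J$ with $B_\nu\approx JU_\nu J^*$, uniformly in $\nu$.*

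*Proof.* All estimates below are uniform over ladders with the given data.

For each ladder and each $i$, fix a list $\mathcal Q_i$ of $K$ typical samples of $P_i$. By (F2), the average of the maps $x\mapsto QxQ^*$ over this list is negligibly far from $\Psi_{P_i}$, in the operator norm on $\mathbb M_r$. For $i=h$, enlarge the list by all conjugates under the $U_\nu$. A uniform $Q\in\mathcal Q_i$ approximately commutes with $Z_i$, and $\mathbb E\|Q\|_2^2\approx1$.

We partition the ladders into cells in $h$ stages. Each cell has a representative, whose objects are marked $\circ$. After stage $i$, each ladder will have a substochastic map $\Theta_i$ with
$$\Theta_i(Q)\approx Q^\circ\qquad\text{for uniform }Q\in\mathcal Q_i,\tag{10}$$
where $Q^\circ$ is the corresponding entry of the representative's list. We now describe stage $i$, writing $P=P_{i-1}$, $a=a_{i-1}$ and $\beta=\beta_i$.

*Step 1: a map into a known subspace.* If $i=1$, let $F(x)=\tau(x)I$. Otherwise let $F=\mathcal E_{Z^\circ_{i-1}}\circ\Theta_{i-1}$. Up to error $N^{-100}$, the range of $F$ lies in a subspace of dimension at most $4\beta_{i-1}$ that depends only on the current cell.

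We claim that $\mathbb E\|F(P)\|_2^2\approx1$. This is clear for $i=1$. For $i>1$, it holds with the samples in place of $P$, by (10) and Lemma 6. If $A_\alpha$ are Kraus operators of $F^*F$, then
$$\|F(Q)\|_2^2=\sum_\alpha\langle QA_\alpha Q^*,A_\alpha\rangle,\qquad\sum_\alpha\|A_\alpha\|_2^2\le1.$$
So the claim passes from the samples to $P$.

Write $F(x)=v^*(x\otimes I)v$ for a contraction $v:\mathbb C^r\to\mathbb C^r\otimes\mathbb C^{r^2}$, and put $\varrho=vv^*/r$. Then $\operatorname{Tr}_2\varrho\preceq I/r$. Expanding the square gives
$$\|Pv-vF(P)\|_2^2\le\|P\|_2^2-\|F(P)\|_2^2,$$
so $Pv\approx vF(P)$. Moreover $\mathbb EF(P)F(P)^*\preceq F(I)\preceq I$, and the left side has normalized trace $\approx1$. Therefore
$$\operatorname{Tr}\varrho\approx1,\qquad\mathbb EP\varrho P^*\approx\varrho\ \text{ in nuclear norm}.\tag{11}$$

*Step 2: an invariant state of small rank.* Let $Q'$ be the real or imaginary part, at random, of a uniform $Q\in\mathcal Q_i$, divided by the norm bound. Apply Lemma 2 to $e^{iQ'}$ and the normalization of $\varrho$, with $c$ small. We get a random unitary $w\in\mathbb M_r$ that approximately commutes with $Z_i$.

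Put $\sigma=\mathbb Ew\varrho w^*$. Since $|e^{is}-e^{is'}|\ge|s-s'|/2$ on $[-1,1]$, we have $[Q,\sqrt\sigma]\approx0$ in Frobenius norm.

Let $\Pi$ project onto $\mathcal F_{Z_i}$. By Lemma 6, $x=\Pi(wP)\approx wP$. For fixed $w$, we have $\operatorname{Cov}(x)\preceq\Pi/a$. With (11), this gives
$$w\varrho w^*\approx\mathbb E_P\,x\varrho x^*\preceq\Sigma:=\frac1a\sum_ff\varrho f^*.$$
Here the approximation is in nuclear norm, and $f$ runs over an orthonormal basis of $\mathcal F_{Z_i}$. We have $\operatorname{Tr}\Sigma\le4\beta/a$, so $\Pi'=\mathbf 1[\Sigma\ge1/(Kr)]$ has rank at most $4Kr\beta/a$.

Let $\Pi_w\preceq I-\Pi'$ project onto the range of $(I-\Pi')wv$. It has rank at most $r$. So, up to negligible error,
$$\operatorname{Tr}(I-\Pi')w\varrho w^*=\operatorname{Tr}\Pi_w\,w\varrho w^*\le\operatorname{Tr}\Pi_w\Sigma\le1/K.$$
Hence $w\varrho w^*$ is negligibly far, in nuclear norm, from its compression to $\Pi'$. Its squared Frobenius norm is at most $1/r$.

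By (F3), we can fix $M_1=\lceil4K^2\beta/a\rceil$ samples of $w$ such that $Y=(M_1r)^{-1/2}[w_1v,\dots,w_{M_1}v]$ has $YY^*\approx\sigma$ in nuclear norm. Then $\zeta=|Y^*|$ satisfies
$$[Q,\zeta]\approx0\ \text{ in Frobenius norm},\qquad\|\zeta\|_F\approx1,\qquad\operatorname{Tr}_2\zeta^2\preceq I/r.\tag{12}$$

*Step 3: refining the cells.* Let $\mathbf Y$ be the block row formed by $Y$ and all $QY$ with $Q\in\mathcal Q_i$. Every $r\times r$ block of $\mathbf Y^*\mathbf Y$ is the image under $F$ of a tame matrix. By Step 1, this Gram matrix is determined, to accuracy $N^{-2}$ in nuclear norm, by at most $4\beta_{i-1}M_1^2(|\mathcal Q_i|+1)^2$ complex numbers of $O(\ln N)$ bits each.

Refine the cell according to these bits, and choose new representatives. The logarithm of the number of cells grows by at most $K^{O(1)}\beta_{i-1}(1+\beta/a)^2$.

*Step 4: the new map.* Approximations of $Y$, $\zeta$ and $\Xi$ in this step are in Frobenius norm. By (F1), $|\mathbf Y|\approx|\mathbf Y^\circ|$. The two polar decompositions give a contraction $O$ with $O\mathbf Y\approx\mathbf Y^\circ$. Hence $Q^\circ OY\approx Q^\circ Y^\circ\approx OQY$.

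Put $\Xi=O\zeta$. By (12),
$$Q^\circ\Xi\approx OQ\zeta\approx\Xi Q.$$
Also $\operatorname{Tr}_2\Xi^*\Xi\preceq I/r$, and $\Xi\Xi^*\approx(\zeta^\circ)^2$ in nuclear norm. So $z=r\operatorname{Tr}_2\Xi\Xi^*$ has $\tau((z-I)_+)\approx0$. Multiply $\Xi$ on the left by $\min(I,z^{-1/2})$, which changes it negligibly.

Now $\Theta_i(x)=r\operatorname{Tr}_2\Xi(x\otimes I)\Xi^*$ is substochastic. It satisfies $\Theta_i(Q)\approx Q^\circ\Theta_i(I)\approx Q^\circ$ in the norm $\|\cdot\|_1/r$. These matrices are tame, so (10) follows. This completes stage $i$.

*The unitaries.* Let $g$ be a standard complex Gaussian combination of Kraus operators of $\Theta_h$. Then
$$\mathbb E_g\|gQ-Q^\circ g\|_2^2\le\|Q\|_2^2+\|Q^\circ\|_2^2-2\operatorname{Re}\langle Q^\circ,\Theta_h(Q)\rangle,$$
which is negligible on average over $Q\in\mathcal Q_h$. Stack $K$ typical samples of $g$ and divide by $\sqrt K$. By (F2), the result is negligibly far from its isometric polar factor $J$. So $JQ\approx Q^\circ J$.

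Put $x=(U_\nu^\circ)^*JU_\nu J^*$. For an unconjugated sample $Q$, use the last relation for both $Q$ and $U_\nu QU_\nu^*$:
$$Q^\circ x(Q^\circ)^*\approx(U_\nu^\circ)^*JU_\nu\,QQ^*J^*.$$
Averaging over these $Q$ gives $\Psi_{P_h^\circ}(x)\approx x$ blockwise. By Lemma 6, $JU_\nu J^*$ is near a subspace of dimension at most $4K^2r^2/a_h$ that depends only on the cell and on $\nu$. Take a $(1/N)$-net of its unit ball, and replace each point by a nearest contraction. ∎

### B.6 Completing the proof

Take the probe of Lemma 7. We first find a model indexed by $\Gamma$, with values on $\mathbb C^{d'}\otimes\mathcal R$, such that
$$\mathbb E_t\operatorname{Tr}(I-H_t)\tilde\rho_t\ge1/2.\tag{13}$$

**Case 1: $b_m\le rb_0$.** Fix typical $A,\omega_1,\dots,\omega_M$ in Lemma 5, and put $x=y'V^m\approx yV^m$. For fixed $y$,
$$\operatorname{Cov}(x)\preceq(K^2b_m/r^2)I.\tag{14}$$

By Lemma 5 and (7), $\tilde W_uA^*y\approx\omega(u)A^*yW_u$. In a short word of degree $0$, the characters cancel. Together with (9), this shows that $A^*yV^m$ approximately commutes blockwise with $P^0$, provided $c$ is small. By Lemma 6, $x\approx AA^*yV^m$ is near a fixed subspace $\mathcal G$ of dimension at most $4MK^2r^2/b_0$.

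The map $\iota(x)=(G_uxW_u^*)_{u\in\Gamma}$ is an isometry into matrix-valued functions on $\Gamma$, with the mean square norm. By (7) and Lemma 7(a),
$$\iota(x)\approx\big(\omega(u)\,y'V^m_u\big)_u.$$
Under translation by $\Gamma_m$, the right side transforms by the character $\chi=\omega|_{\Gamma_m}$. Let $\Pi_\chi$ project onto the functions that transform in this way.

For all but a negligible fraction of $y$, we get $\mathbb E_V\|\Pi_\chi\iota\Pi_{\mathcal G}x\|_2^2\ge1/2$. By (14), the corresponding characters $\chi$ satisfy
$$\|\Pi_\chi\iota\Pi_{\mathcal G}\|_F^2\ge\frac{r^2}{2K^2b_m}.$$
The left sides sum, over all $\chi$, to $\dim\mathcal G$. So there are at most $8K^4Mb_m/b_0\le16K^6d'$ such characters. By (5), all but negligible Fourier weight of $X$ lies in a set $\Omega$ of size at most $D=16K^7d'$.

Normalize $\sum_{\omega\in\Omega}|\omega\rangle\otimes\hat X_\omega$ as a vector, and trace out $\overline{\mathcal R}$ and $\mathbb C^r$ to obtain $\phi$. Put $e_t=|\Omega|^{-1/2}(\bar\omega(t))_{\omega\in\Omega}$, padding all spaces to dimension $D$. For all but a negligible fraction of $t$, we have $p_t=(1+o(1))/|\Omega|$, and $H_t$ has negligible expectation in the postselected state. So this type II model satisfies (13), because $1-1/e>1/2$.

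**Case 2: $b_m>rb_0$.** Put $f_j=r^2/b_j$. Then $b_m>r$, $f_0>r$ and $b_0f_m<r$.

Using binary expansions, fix $O(\ln|\Gamma|)$ elements $t_i$ such that every $t\in\Gamma$ is the sum of a specified subset of them. Fix typical $u_i\in\Gamma$. Let $U_1,\dots,U_k$ consist of $I$ and all $W_{u_i}$ and $W_{u_i+t_i}$. The number $k$ is tame. By (9), each of the following is a ladder.

- If $b_0\le\sqrt r$, take the pairs $(P_i,Z_i)$ to be $(P^0,V^0),(P^1,V^1),\dots$, stopping at the first $j$ with $b_j\ge r$. The pair of level $j$ has $a=b_j/K^2$ and $\beta=Kb_j$.
- Otherwise $f_m\le\sqrt r$. Take $(V^m,P^m),(V^{m-1},P^{m-1}),\dots$, stopping as soon as $f_j\ge r$. The pair of level $j$ has $a=f_j/K$ and $\beta=K^2f_j$.

In both cases the cost is at most $K^{O(1)}r$. The term $i=1$ is bounded because $\beta_1\le K^2\sqrt r$. Each later term has $\beta_{i-1}\le K^2r$ by the stopping rule, and $\beta_i/a_{i-1}\le8K^7$ by Lemma 7(c). Finally, $a_h\ge r/K^2$.

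Lemma 8 gives a listed tuple $(B_\nu)$ and an isometry $J$. Let $\check W_t=\prod W_{u_i}^*W_{u_i+t_i}$, where the product runs over the subset specified for $t$. Let $\check G_t$ and $\check B_t$ be the same products in the $G$'s and the $B$'s. Telescoping shows that $(\check G,\check W,X)$ is a tight probe, and that $\check W_t\approx J^*\check B_tJ$.

Apply Lemma 5 to this probe, with $\Delta_t=\check W_t-J^*\check B_tJ$. Put $A'=A(I_M\otimes J^*)$ and $\tilde B_t=\bigoplus_i\omega_i(t)\check B_t$. Then
$$A'\tilde B_tA'^*X_s\approx\check G_tX_s\approx X_{s+t}\check W_t.$$
Fix typical $s$, $A$ and $\omega_i$. Let $\phi$ be the normalized state obtained from $A'^*X_s$ by tracing out $\overline{\mathcal R}$ and $\mathbb C^r$. Let $\Lambda$ be conjugation by $A'$. The type I model with skeleton $t\mapsto\tilde B_{t-s}$ has size $MKr\le2K^3d'$. By (6), it satisfies $\operatorname{Tr}\tilde\rho_t\approx1$ and $\operatorname{Tr}H_t\tilde\rho_t\approx0$, which gives (13).

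**Returning to the original system.** By construction, $H_{(t,k)}$ is a direct sum of $M_0K^2$ of the original matrices $H_{t+s}$, where $s\in\mathbb Z_S$ depends only on $k$ and on the summand. In (13), fix the best $k$ and the best summand. Absorb the compression onto that summand into $\Lambda$, and translate $t$. The resulting model on $\mathbb Z_S$ has value at least $1/(2M_0K^2)\ge K^{-3}$.

**The list.** For each prime $q\le T$, list the skeletons on $\Gamma$ of the two forms above. Then take all their translates and all their restrictions to cosets of $\mathbb Z_S$.

A type II skeleton is specified by at most $16K^7d'$ characters. A type I skeleton is specified by $M$ characters and a tuple $(B_\nu)$. To obtain the tuples, run over all numerical data of the ladders in Case 2. Round the error bound, the norm bound and the target accuracy to powers of two in $[1/N,N]$. This gives $N^{O(m)}$ choices. For each choice, include a smallest list achieving the target accuracy in Lemma 8, whenever it meets the size bound of that lemma.

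This definition does not depend on the orbit or on the $H_t$. Since $\ln|\Gamma|$ and $m\ln N$ are at most $K$ for large $N$, the list has at most $\exp(K^{O(1)}d)$ members, with an absolute exponent. We have shown that it works along our sequence of counterexamples, which is a contradiction. ∎

## Appendix C. Other Proofs

### C.1 Proof of Theorem 1

We use the random-label argument of [17]. Boolean tables are embedded in unitaries for a related purpose in [4].

Put $q=2^{l-1}$. For $s\in\{0,1\}^{\mathbb Z_q}$, define a permutation of the basis states of $l$ qubits by
$$U_s|j,c\rangle=|j+1,\ c\oplus s_j\oplus s_{j+1}\rangle.$$
The orbit starting from $|1,s_1\rangle$ is in state $|t,s_t\rangle$ in round $t$, with indices read modulo $q$. Let $E_t$ project onto $c=1$. Let $\ell_t(z)=L|z-y_t|$, with independent uniform bits $y_t$.

Every learner has expected loss $LT/2$. The comparator takes $s_j$ to be the majority label in the rounds $t\equiv j$. Each residue class has at least $T/(2q)$ rounds. By Khintchine's inequality, the expected regret is at least
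$$\frac L2\,q\sqrt{\frac T{4q}}\ge\frac L6\sqrt{2^lT}.\qquad∎$$

### C.2 Proof of Proposition 1

Let $\mathsf X$ and $\mathsf Z$ be the shift and clock matrices on $\mathbb C^d$. Let $\Phi$ apply $\mathsf{XZ}$ with probability $d^{-1/2}$, and $\mathsf X$ otherwise. Let $\rho$ be maximally entangled.

After $t$ steps, a generalized Bell measurement returns $t\bmod d$ and $B\bmod d$, where $B$ is binomial with parameters $t$ and $d^{-1/2}$. The mean and the variance of $B$ are at most $d/100$. By Chebyshev's inequality, $|B-t/\sqrt d|<\sqrt d/2$ with probability at least $0.96$. On this event $B<d$, and $t$ is the unique integer in its residue class at distance less than $d/2$ from $B\sqrt d$. ∎
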